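# Sharp Memory Bounds for Time-Invariant Stabilization of Fractional-Order Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A stabilizable integer-order linear system can always be stabilized by a constant gain on its current state. We determine what replaces this theorem for discrete-time *fractional-order linear time-invariant* (FOLTI) systems, whose evolution depends on their entire past. Memory is measured by the number of states of a linear time-invariant controller. Fix the fractional orders and the number of inputs, and let $\kappa$ bound the system matrices and the inverse stabilizability margin. We show that (i) $O(\log\kappa)$ controller states always suffice, with closed-loop gain polynomial in $\kappa$; (ii) no memory is needed when all orders are equal, while the worst case is $\Theta(\log\kappa)$ for every other order vector; and (iii) when the dimension is allowed to grow, deciding whether a memoryless gain exists is NP-hard, even for stabilizable systems with two inputs and four distinct orders.

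## 1. Introduction

Fractional-order models describe processes with power-law memory using one extra parameter per state. Zhang et al. (2025) solved the finite-horizon linear quadratic regulator (LQR) problem for FOLTI systems and built a learning framework on that solution. They identified the infinite horizon and robust control as major gaps. Later guarantees for identification from one trajectory assume that the system is already stable (Zhang et al., 2026).

Control over an infinite horizon starts with stabilization, and an implementable controller has finitely many states. For integer-order systems, pole placement shows that it needs none (Wonham, 1967). For FOLTI systems, the usual approach is to design for a finite-dimensional approximation and treat the remainder as a perturbation (see Appendix A). Truncation after $r$ lags leaves a uniform error of order $r^{-\min_j\alpha_j}$. The best rational approximation of degree $r$ leaves an error of at least $e^{-O(\sqrt r)}$ (Stahl, 2003). To push these errors below a margin $1/\kappa$, one needs $r$ at least of order $\kappa^{1/\min_j\alpha_j}$ and $\log^2\kappa$, respectively. These arguments do not say whether any memory is actually necessary.

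We answer this question for time-invariant controllers. Our contributions are as follows.

(i) For fixed orders and number of inputs, we stabilize every stabilizable plant with $O(\log\kappa)$ states, which is less than uniform approximation requires.

(ii) We prove that this bound is sharp in the worst case whenever two orders differ. Thus stabilizability implies static stabilizability for all plants exactly when the orders are equal.

(iii) For almost every order vector, we show that the logarithmic law holds plant by plant near any single-input, input-connected system that loses stabilizability only strictly inside the unit disc.

(iv) For growing dimension, we prove that it is NP-hard to distinguish plants that need no memory from plants that need memory almost linear in their description length.

## 2. Preliminaries and Problem Formulation

### 2.1. Fractional-Order Linear Time-Invariant System

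For $\alpha\in(0,1)^n$, $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, consider
$$\Delta^\alpha x_{k+1}=Ax_k+Bu_k+w_k,$$
where $\Delta^\alpha$ is the Grünwald–Letnikov difference. On coordinate $j$, it is convolution with the Taylor coefficients of $(1-z)^{\alpha_j}$, which are absolutely summable. Throughout, powers are principal and
$$s=1-z,\qquad P(z)=\operatorname{diag}(s^{\alpha_1},\dots,s^{\alpha_n})-zA,\qquad \overline{\mathbb D}=\{|z|\le1\}.$$
The generating functions of $x,u,w$ satisfy $P\hat x=x_0+z(B\hat u+\hat w)$. We will often use that
$$s^\beta+z\ne0\quad\text{on }\overline{\mathbb D},\qquad 0<\beta<1.\tag{1}$$
Indeed, the real part is positive if $\operatorname{Re}z\ge0$, and otherwise $|s^\beta|>1\ge|z|$.

### 2.2. Finite-Memory Feedback

A *controller of order $r$* is a real system
$$\zeta_{k+1}=F\zeta_k+Gx_k,\qquad u_k=H\zeta_k+Kx_k,\qquad \zeta_k\in\mathbb R^r.$$
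Order zero means $u_k=Kx_k$.

**Definition 2.1 (Stabilization).** The controller is *stabilizing* if
$$\chi(z)=\det\begin{bmatrix}P(z)-zBK&-zBH\\-zG&I-zF\end{bmatrix}\tag{2}$$
has no zero in $\overline{\mathbb D}$.

By Wiener's lemma, this holds exactly when bounded disturbances in both state equations produce bounded $(x,\zeta)$. Note that $\chi(0)=1$.

### 2.3. Problem Formulation

Let $\mu(A,B)$ be the least order of a stabilizing controller. Define the *stabilizability margin*
$$\delta(A,B)=\min_{z\in\overline{\mathbb D}}\sigma_{\min}\big([P(z),\,zB]\big).$$
If $\delta=0$, the first block row of (2) loses rank at some $z$, so no controller is stabilizing. We call the plant *stabilizable* if $\delta>0$. Our goal is to determine the size of $\mu$ on
$$\mathcal P_\kappa=\{(A,B):\ \|A\|,\|B\|\le\kappa,\ \delta(A,B)\ge1/\kappa\}.$$

## 3. Methodology

### 3.1. Stabilization with Logarithmic Memory

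All theorems are proved in Appendix B.

**Theorem 3.1 (Upper bound).** *Fix $\alpha\in(0,1)^n$ and $m$. There is $C=C(\alpha,m)$ such that, for $\kappa\ge2$, every plant in $\mathcal P_\kappa$ is stabilized by a controller*
$$u_k=Kx_k+v\sigma_k,\qquad \sigma_k=-\sum_{j=1}^r p_j\sigma_{k-j}-\sum_{j=0}^r q_j\,c^\top x_{k-j},\tag{3}$$
*with scalar $\sigma_k$ and order $r\le C\log\kappa$. The closed-loop $\ell^2$ gain from $w$ to $(x,u)$ is at most $\kappa^C$.*

The dynamic part of this controller acts only in a bounded number of frequency bands, matched to the unstable modes. The plant must be modeled accurately only in these bands, which avoid the singularity at $z=1$.

**Remark.** The gain bound gives a finite long-run average LQR cost under white noise. By the small-gain theorem, the same controller also tolerates errors in $[A,B]$ of norm less than $\kappa^{-C}$. For known $\alpha$, an estimate of inverse-polynomial accuracy therefore suffices for the design.

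### 3.2. Necessity of Memory

**Theorem 3.2 (Dichotomy).** *Fix $\alpha\in(0,1)^n$ and $m\ge1$.*

*(a) If all orders are equal, then $\mu(A,B)=0$ for every stabilizable plant.*

*(b) Otherwise, as $\kappa\to\infty$,*
$$\max_{(A,B)\in\mathcal P_\kappa}\mu(A,B)=\Theta(\log\kappa).$$

The lower bound is not confined to special examples. Call $\alpha$ *non-resonant* if the $2^n$ sums $\alpha(J)=\sum_{j\in J}\alpha_j$ are distinct modulo one. This excludes finitely many hyperplanes. Draw an edge $j\to i$ when $A_{ij}\ne0$. A single-input plant $(A,b)$ is *input-connected* if every node is reached by a directed path from the support of $b$.

**Theorem 3.3 (Plant-by-plant law).** *Let $\alpha$ be non-resonant and let $(A_0,b_0)$ be an input-connected single-input plant. Suppose that its matrix $[P(z),zb_0]$ loses rank somewhere in $|z|<1$ and nowhere on $|z|=1$. Then there are a neighborhood of $(A_0,b_0)$ and a constant $C$ such that every stabilizable plant in the neighborhood satisfies*
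$$C^{-1}\log\frac1{\delta(A,b)}\le\mu(A,b)\le C\log\frac1{\delta(A,b)}.$$

### 3.3. Computational Complexity

Call $\beta\in(0,1)^4$ *Diophantine* if, for some $C$, we have $\operatorname{dist}(e\cdot\beta,\mathbb Z)\ge C^{-1}\|e\|^{-C}$ for all nonzero $e\in\mathbb Z^4$. Almost every $\beta$ is Diophantine. One example is the vector of fractional parts of $\sqrt2,\sqrt3,\sqrt5,\sqrt7$.

**Theorem 3.4 (Hardness).** *Fix a Diophantine $\beta$ and $\varepsilon\in(0,1)$. An instance consists of integer matrices $A,B$ with $m=2$, together with an assignment of one of the four orders to each state. Let $\ell$ be its length in bits. Among stabilizable instances, it is NP-hard to distinguish $\mu(A,B)=0$ from $\mu(A,B)>\ell^{1-\varepsilon}$.*

**Remark (Recurrent controllers).** The lower bounds also apply to time-invariant nonlinear controllers with $r$ states whose update and output maps vanish and are differentiable at the origin. Here stabilization means a finite $\ell^\infty$ gain, from rest, for all small disturbances in both state equations. Differentiating over each finite horizon shows that the linearized loop has finite gain. Hence $r\ge\mu(A,B)$.

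## 4. Example

Let $\alpha_1\ne\alpha_2$ and $z_0\in(0,1)$, and take
$$A=\operatorname{diag}(a_1,\,a_2+\epsilon),\qquad b=(1,1)^\top,\qquad a_j=(1-z_0)^{\alpha_j}/z_0.\tag{4}$$
These are two uncoupled nodes that share an actuator and grow at nearly the same rate $1/z_0$. The plant is stabilizable for every $\epsilon>0$, and both states are measured exactly. Nevertheless, Appendix B.4 shows that $\mu\to\infty$ as $\epsilon\to0$. Choosing $z_0$ near one makes $A$ arbitrarily small and the instability arbitrarily mild.

## 5. Conclusion

For fixed orders, the worst-case memory needed for time-invariant stabilization of a FOLTI system is zero if the orders agree and logarithmic in the conditioning otherwise. Finding the least memory is NP-hard when the dimension grows.

**Limitation.** The constant in Theorem 3.1 is not explicit and depends on the orders and dimensions. The lower bounds do not cover time-varying controllers or controllers that are not differentiable at the origin. We have not determined whether two or three distinct orders suffice for NP-hardness.

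## References

- Alessandretti, Pequito, Pappas, Aguiar. Finite-dimensional control of linear discrete-time fractional-order systems. *Automatica*, 2020.
- Blondel, Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 1997.
- Brasch, Pearson. Pole placement using dynamic compensators. *IEEE Trans. Automat. Control*, 1970.
- Curtain, Glover. Robust stabilization of infinite dimensional systems by finite dimensional controllers. *Systems Control Lett.*, 1986.
- Diethelm, Hashemishahraki. A stability testing algorithm for incommensurate fractional differential equation systems. arXiv:2603.02269, 2026.
- Fu. Pole placement via static output feedback is NP-hard. *IEEE Trans. Automat. Control*, 2004.
- Garey, Johnson. *Computers and Intractability*. Freeman, 1979.
- Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic*, 1994.
- Smith, Sondergeld. On the order of stable compensators. *Automatica*, 1986.
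- Sopasakis, Sarimveis. Stabilising model predictive control for discrete-time fractional-order systems. *Automatica*, 2017.
- Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.*, 2003.
- Tijdeman. On the number of zeros of general exponential polynomials. *Indag. Math.*, 1971.
- Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automat. Control*, 1967.
- Zhang, Zhang, Xiao, Li, Tzoumas, Gupta, Bogdan. End-to-end learning framework for solving non-Markovian optimal control. *ICML*, 2025. arXiv:2502.04649.
- Zhang, Zhang, Zhao, Tu, Qu, Nakahira, Bogdan. Learning fractional-order dynamics from a single trajectory. arXiv:2609.18127, 2026.

## Appendix A. Related Work

Finite-dimensional stabilization by approximation is classical (Curtain and Glover, 1986). For discrete-time fractional systems, the closest works are Sopasakis and Sarimveis (2017) and Alessandretti et al. (2020), which give sufficient conditions based on truncated histories. Diethelm and Hashemishahraki (2026) test the stability of a given continuous-time system with unequal orders. To our knowledge, the least stabilizing order has not previously been determined.

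Several integer-order results have a similar character. Smith and Sondergeld (1986) showed that the required controller order can be unbounded when the controller must itself be stable. Blondel and Tsitsiklis (1997) proved hardness of stabilization with bounded gains, and Fu (2004) proved hardness of pole placement by output feedback. In our setting all of $x_k$ is measured, gains are unrestricted, and the controller may be unstable.

The reduction to a scalar channel in B.2 adapts the device of Brasch and Pearson (1970). Lemmas B.1 and B.2 use standard techniques for exponential sums (cf. Tijdeman, 1971).

## Appendix B. Theorems and Proofs

The constant $C$ may change between occurrences. It never depends on $\kappa$ or on the controller.

### B.1. Auxiliary Lemmas

For a sum $\chi=\sum_{\gamma\in\Gamma}a_\gamma s^\gamma$ with distinct exponents, write $\|\chi\|=\sum|a_\gamma|$. We use the same coefficient norm for polynomials.

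**Lemma B.1 (Zero-free sums).** *Suppose $\Gamma\subset[0,\nu]$ has at most $\nu$ elements, with gaps at least $\vartheta\in(0,1]$. If $\chi$ has no zero in $|z|<1$, then*
$$|\chi(z)|\ge\|\chi\|\exp\Big(-\frac{6\nu(12+\log(1/\vartheta))}{1-|z|}\Big),\qquad|z|<1.$$

*Proof.* Put $m_0=\max_{|z|\le1/2}|\chi|$, $d=|\Gamma|-1$ and $f(\xi)=\sum a_\gamma e^{\gamma\xi}$. Since $|1-e^\xi|<1/2$ for $|\xi|\le1/4$, Cauchy's estimate gives $|f^{(j)}(0)|\le(4\nu)^jm_0$ for $j\le d$. Applying $\prod_{\gamma'\ne\gamma}(\partial_\xi-\gamma')$ to $f$ at zero yields
$$|a_\gamma|\prod_{\gamma'\ne\gamma}|\gamma-\gamma'|\le(5\nu)^dm_0.$$
If $i$ exponents lie below $\gamma$, the product is at least $\vartheta^d\,i!\,(d-i)!\ge\vartheta^dd!/2^d$. Hence $\|\chi\|\le\nu\vartheta^{-\nu}e^{10\nu}m_0$.

The function $\log(2^\nu\|\chi\|/|\chi|)$ is nonnegative and harmonic in the unit disc. At some point of $|z|\le1/2$ it is at most $\nu(12+\log(1/\vartheta))$. Apply Harnack's inequality from that point to the origin, and then from the origin to $z$. ∎

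**Lemma B.2 (Dividing out zeros).** *Fix a finite set $\Gamma\subset\mathbb R$. There are $J_0\ge1$ and $C$ such that every nonzero $D=\sum_\Gamma a_\gamma s^\gamma$ has at most $J_0$ zeros $s_j\ne0$ in $|\arg s|\le7\pi/8$, counted with multiplicity. With*
$$d(s)=\prod_j\frac{s-s_j}{s+|s_j|},\qquad T(t)=\max_\gamma|a_\gamma|t^\gamma,$$
*we have $C^{-1}T(|s|)\le|D(s)/d(s)|\le C\,T(|s|)$ on $|\arg s|\le3\pi/4$.*

*Proof.* First suppose $T(1)=1$, and let $\mathcal R=\{1/2\le|s|\le2,\ |\arg s|\le7\pi/8\}$. Every sequence of such sums has a subsequence converging locally uniformly on the slit plane to a nonzero sum. By Hurwitz's theorem, the number of zeros in $\mathcal R$ is therefore uniformly bounded.

Along a further subsequence these zeros converge. The quotients $D/\prod_{s_j\in\mathcal R}(s-s_j)$ then converge to an analytic function with no zero in the interior of $\mathcal R$. So the quotients are uniformly bounded above and below in modulus on the arc $|s|=1$, $|\arg s|\le3\pi/4$.

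Replacing $D(s)$ by $D(ts)/T(t)$ gives the same conclusions at every radius $t$. At a zero of $D$, two nonzero terms have moduli within a factor $|\Gamma|$ of each other. This confines $\log|s_j|$ to at most $|\Gamma|^2$ intervals of bounded length, which gives $J_0$.

Finally, on the unit arc, $|s+|s_j||$ lies between positive constants when $s_j\in\mathcal R$. Each remaining factor of $d$ has modulus in $[1/3,3]$. This proves the estimate on the unit arc, and rescaling proves it everywhere. ∎

**Lemma B.3 (Approximation in one band).** *For every $\varepsilon\in(0,1)$ there is an integer $a$ with the following property. Let $g$ be analytic with $|g|\le1$ on $|\arg s|<3\pi/4$. Let $\eta>0$, $\rho(s)=2\eta s/(s+\eta)^2$ and $L\ge2$. Then some rational function $h$ of degree at most $aL$, with no pole other than $-\eta$, satisfies*
$$|g\rho^L-h|\le\varepsilon^L\quad\text{on }\operatorname{Re}s\ge0.$$

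*Proof.* The variable $\omega=(\eta-s)/(\eta+s)$ maps the half-plane to the unit disc, and $\rho=(1-\omega^2)/2$. Expand $g\rho^L=\sum_jb_j\omega^j$.

In Cauchy's formula for $b_j$, move the contour to the image of the rays $\arg s=\pm2\pi/3$. This image consists of two circular arcs, and $g\rho^L$ tends to zero at their endpoints $\pm1$. On the rays, $|\eta\mp s|^2=\eta^2\pm\eta|s|+|s|^2$, so $|\omega|^2=1+|\rho|$ and $|\rho|\le2$. Summing a geometric series gives
$$\sum_{j\ge aL}|b_j|\le C\sup_{0<y\le2}\frac{y^L(1+y)^{-aL/2}}{\sqrt{1+y}-1}\le3C\,2^L\sup_{y>0}\big[y(1+y)^{-a}\big]^{L/2}\le3C(4/a)^{L/2},$$
where $C$ is absolute. Take $a$ large and $h=\sum_{j<aL}b_j\omega^j$. ∎

On $\operatorname{Re}s\ge0$ we have $|\rho|\le1$, and $|\rho|\ge1/2$ when $|s|=\eta$.

### B.2. Proof of Theorem 3.1

**Step 1: Reduction to a scalar channel.** For real $K,v,c$, put
$$A'=A+BK,\qquad P'=P-zBK,\qquad D=\det P',\qquad N=z\,c^\top\operatorname{adj}(P')Bv.$$
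We claim that $K,v,c$ can be chosen of norm at most one with
$$|\det A'|\ge\kappa^{-C},\qquad |D|+|N|\ge\kappa^{-C}\ \text{ on }\overline{\mathbb D}.\tag{5}$$

We use the following theorem of Miller (1994). The real field with restricted analytic functions and all real power functions is o-minimal, and every definable function of one variable grows at most polynomially at infinity. The functions $s^{\alpha_j}=|s|^{\alpha_j}e^{i\alpha_j\arg s}$ on $\overline{\mathbb D}$ are definable in this structure.

First fix a stabilizable plant. For each $z\in\overline{\mathbb D}$, the kernel of $[P,-zB]$ has dimension $m$. Its intersection with the graph of $K$ is isomorphic to $\ker P'$. The condition that this intersection have dimension at least two is a Schubert condition of codimension four, or is empty. The real matrices $K$ satisfying it for some $z$ thus form a definable set of dimension at most $mn-4+2$, which is null.

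At $z=1$, stabilizability gives $\operatorname{rank}[A,B]=n$, so $\det A'\ne0$ for almost every $K$. Choose $K$ outside both null sets. Then $D$ is nonzero at $z=1$ and has finitely many zeros in $\overline{\mathbb D}$. At each of them, $\operatorname{adj}P'$ has rank one, and its rows are multiples of a left null vector of $P'$. By stabilizability, this vector does not annihilate $zB$. Generic $v,c$ therefore make $N$ nonzero at all these zeros.

Now maximize $\min\{|\det A'|,\ \min_{\overline{\mathbb D}}(|D|+|N|)\}$ over the closed unit balls of $K,v,c$. The result is continuous and positive on the compact set $\mathcal P_\kappa$. Its minimum over $\mathcal P_\kappa$ is a positive, nonincreasing, definable function of $\kappa$. Miller's theorem, applied to its reciprocal, gives (5).

**Step 2: Isolating the poles.** Regard $D$ and $N$ as functions of $s$. Their exponents lie in a fixed finite subset of $[0,n]$, and their coefficients are at most $\kappa^C$. The coefficients of $s^0$ and $s^n$ in $D$ both have modulus $|\det A'|$. With $d$ from Lemma B.2, it follows that on $|\arg s|\le3\pi/4$,
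$$\kappa^{-C}\le\frac{|D/d|}{(1+|s|)^n}\le\kappa^C,\qquad |g|\le\kappa^C,\quad\text{where } g:=Nd/D.\tag{6}$$
Here $d$ has real coefficients and $g$ is analytic. Every zero satisfies $|s_j|\ge\kappa^{-C}$, because the constant term of $D$ dominates at smaller radii.

Call $s_j$ *active* if it lies within distance $\kappa^{-C_1}$ of the disc $|1-s|\le1$. On this disc, $\operatorname{Re}s\ge|s|^2/2$. The derivatives of $D$ and $N$ are polynomially bounded in $\kappa$ wherever $\kappa^{-C}/2\le|s|\le3$. For $C_1$ large enough, (5) and (6) therefore give
$$\operatorname{Re}s_j\ge\kappa^{-C},\qquad|g(s_j)|\ge\kappa^{-C}\tag{7}$$
at every active zero. List the active zeros, with multiplicity, as $s_1,\dots,s_J$. Choose $\Lambda=\kappa^C\ge2$ such that $|g|\le\Lambda$ and $|g(s_j)|\ge1/\Lambda$ for $j\le J$.

**Step 3: An approximate Bézout identity.** Set $\varepsilon=2^{-J_0-2}$. Choose $L=O(\log\kappa)$, $L\ge2$, such that
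$$J_0(5\Lambda^2)^{J_0}4^{-L}\le\tfrac12.\tag{8}$$
Lemma B.3 with $\eta=|s_j|$ gives $\rho_j$ and rational $\tilde h_j$ with $|g\rho_j^L-\tilde h_j|\le\Lambda\varepsilon^L$. By (8), $|\tilde h_j(s_j)|\ge2^{-L}/(2\Lambda)$. Put
$$h_j=\tilde h_j/\tilde h_j(s_j),\qquad f_j=\rho_j^L/\tilde h_j(s_j).$$
Then $h_j(s_j)=1$, and on $\operatorname{Re}s\ge0$,
$$|1-h_j|\le5\Lambda^22^L,\qquad|gf_j-h_j|\le2\Lambda^22^L\varepsilon^L.$$
Define
$$h=1-\prod_{j\le J}(1-h_j)=\sum_{j\le J}h_j\prod_{i<j}(1-h_i),\qquad q=\sum_{j\le J}f_j\prod_{i<j}(1-h_i).$$
These rational functions have degree $O(\log\kappa)$ and are bounded by $\kappa^C$ on $\operatorname{Re}s\ge0$. The function $1-h$ vanishes at the active zeros with their multiplicities. By (8),
$$|gq-h|\le J_0(5\Lambda^22^L)^{J_0}\varepsilon^L\le\tfrac12.$$
Replace $h(s)$ by $(h(s)+\overline{h(\bar s)})/2$, and do the same for $q$. All these properties persist, and the coefficients become real.

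Let $p=(1-h)/d$. Dividing $1-h$ by the active factors of $d$ gives a function analytic on the closed half-plane, including infinity. By (7), those factors are at least $\kappa^{-C}$ on the imaginary axis, so the maximum principle bounds the quotient by $\kappa^C$. The inactive factors are at least $\kappa^{-C}$ on $\overline{\mathbb D}$. Thus $|p|\le\kappa^C$ on $\overline{\mathbb D}$, and there
$$|Dp+Nq|=|D/d|\;|1+gq-h|\ge\kappa^{-C}.\tag{9}$$

**Step 4: Realization.** Write $(p,q)=e\,(\tilde p,\tilde q)$, where $\tilde p,\tilde q$ are coprime real polynomials in $z$ and $e$ is rational. By coprimeness, $e$ has no pole in $\overline{\mathbb D}$. By (9), $D\tilde p+N\tilde q$ has no zero there. Since $N$ vanishes at $z=0$, we may normalize $\tilde p(0)=1$.

Use the coefficients of $\tilde p,\tilde q$ in (3). The companion realization has order $\max(\deg\tilde p,\deg\tilde q)=O(\log\kappa)$, and its characteristic function is $D\tilde p+N\tilde q$. It is therefore stabilizing.

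The closed-loop matrix $P'+z(q/p)Bvc^\top$ is a rank-one update of $P'$, so its adjugate is affine in $q/p$. The transfer functions from $w$ to $x$ and to $\sigma$ are
$$\frac{z(p\operatorname{adj}P'+qE)}{Dp+Nq},\qquad-\frac{zq\,c^\top\operatorname{adj}P'}{Dp+Nq},$$
for a matrix $E(z)$ of norm at most $\kappa^C$. By (9), both are bounded by $\kappa^C$ on $\overline{\mathbb D}$. ∎

### B.3. Proof of Theorem 3.3

For a single-input plant, let
$$\mathbf n(z)=\big(\det P,\ z\operatorname{adj}(P)b\big)\in\mathbb C^{n+1}.$$

**Lemma B.4.** *The conclusion of Theorem 3.3 holds if non-resonance and input-connectedness are replaced by the assumption that the entries of $\mathbf n$ at $(A_0,b_0)$ are linearly independent over $\mathbb C(z)$.*

*Proof.* The margin is continuous and vanishes at $(A_0,b_0)$. In a small neighborhood, Theorem 3.1 with $\kappa=1/\delta$ gives the upper bound.

There is no rank loss on the unit circle. So there is $\varrho<1$ such that, for every nearby plant, $\delta$ is attained at a point $z_*$ with $|z_*|\le\varrho$. Up to sign, the entries of $\mathbf n$ are the maximal minors of $[P,zb]$. By the Cauchy–Binet formula, the Euclidean norm $|\mathbf n|$ is the product of the singular values of this matrix. Hence $|\mathbf n(z_*)|\le C\delta$.

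Take a stabilizing controller of order $r$. A Schur complement in (2) gives $\chi=\pi^\top\mathbf n$, where
$$\pi^\top=\big(\det(I-zF),\ -\det(I-zF)K-zH\operatorname{adj}(I-zF)G\big)$$
is polynomial of degree at most $r$. The exponents of $\chi$ have the form $\alpha(J)+i$ and lie in $[0,n+r]$. There are at most $2^n(n+r+1)$ of them, and their gaps are bounded below in terms of $\alpha$. Lemma B.1 gives
$$|\chi(z_*)|\ge e^{-C(r+1)}\|\chi\|.\tag{10}$$

Group exponents by their fractional parts $\gamma$, and write $\mathbf n^\top=\sum_\gamma s^\gamma\mathcal C_\gamma(z)$ with polynomial rows $\mathcal C_\gamma$. By hypothesis, the matrix $\mathcal C$ formed by these rows has full column rank over $\mathbb C(z)$ at $(A_0,b_0)$. Its least singular value is therefore bounded below on some small closed disc $\mathcal U\subset\overline{\mathbb D}$, uniformly over nearby plants.

The polynomials $\mathcal C_\gamma\pi$ are the components of $\chi$. Thus $|\pi|\le C2^{r}\|\chi\|$ on $\mathcal U$. The maximum of a polynomial of degree $r$ grows by a factor of at most $C^r$ from $\mathcal U$ to $\overline{\mathbb D}$. Consequently,
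$$|\chi(z_*)|\le|\pi(z_*)|\,|\mathbf n(z_*)|\le e^{C(r+1)}\|\chi\|\,\delta.$$
With (10), this gives $r+1\ge C^{-1}\log(1/\delta)$. Shrinking the neighborhood absorbs the additive constant. ∎

It remains to verify independence. Let $y_j=s^{\alpha_j}/z$ and $R(y)=(\operatorname{diag}y-A_0)^{-1}b_0$, so that $\mathbf n=\det P\cdot(1,R)$.

Multiply a linear relation among $1,R_1,\dots,R_n$ over $\mathbb C(z)$ by $\det(\operatorname{diag}y-A_0)$. The result is a relation among the products $\prod_{j\in J}y_j$. By non-resonance these products are independent over $\mathbb C(z)$, since clearing denominators leaves distinct powers of $s$. The original relation must therefore hold with $y_1,\dots,y_n$ as free variables.

Expand $R_j$ in the variables $1/y_i$ as a sum over walks from the input to node $j$. A shortest path contributes a nonzero monomial. No other walk contributes that monomial, because a walk of the same length visits its nodes in order of distance from the input. So $R_j\not\equiv0$, and
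$$y_j=(A_0R+b_0)_j/R_j.$$
The $n$ functions $R_j$ generate the field $\mathbb C(y_1,\dots,y_n)$ and are therefore algebraically independent. The relation is trivial, and Lemma B.4 applies. ∎

### B.4. Proof of Theorem 3.2

(a) If all orders equal $\beta$, a static gain gives $\chi=\prod_i(s^\beta-z\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $A+BK$. For an uncontrollable eigenvalue, the corresponding factor has no zero in $\overline{\mathbb D}$, since such a zero would make $[P,zB]$ lose rank. Wonham's theorem places all controllable eigenvalues at $-1$, and (1) applies to their factors.

(b) The upper bound is Theorem 3.1. For the lower bound, relabel so that $\alpha_1\ne\alpha_2$, and consider (4).

For $a>0$, the function $s^\beta-az$ has exactly one zero in $\overline{\mathbb D}$. Indeed, its imaginary part is nonzero off the real axis, it is positive on $[-1,0]$, and it decreases from $1$ to $-a$ on $[0,1]$. Hence (4) is stabilizable for $\epsilon>0$, and at $\epsilon=0$ it loses rank only at $z_0$.

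We check the hypothesis of Lemma B.4. Put $P_j=s^{\alpha_j}-a_jz$, and suppose that
$$pP_1P_2+q_1P_2+q_2P_1=0$$
with rational $p,q_1,q_2$. Modulo one, each $\alpha_j$ differs from the other three exponents among $0,\alpha_1,\alpha_2,\alpha_1+\alpha_2$. The coefficients of $s^{\alpha_1}$ and $s^{\alpha_2}$ thus give $q_2=a_2zp$ and $q_1=a_1zp$. The relation becomes $p\,(s^{\alpha_1+\alpha_2}-a_1a_2z^2)=0$, so $p=q_1=q_2=0$.

For large $\kappa$, continuity provides a small $\epsilon$ with $\delta=1/\kappa$. Lemma B.4 gives $\mu\ge C^{-1}\log\kappa$.

For general $n,m$, append zero input columns and uncoupled, unactuated states with $A_{jj}=-1$. By (1), the enlarged plant lies in $\mathcal P_\kappa$ for large $\kappa$. For any controller, its characteristic function is $\prod_{j>2}(s^{\alpha_j}+z)$ times that of a controller of the same order for (4). The lower bound persists. ∎

### B.5. Proof of Theorem 3.4

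We reduce from the following problem: given integers $\lambda_1,\dots,\lambda_{2d}$ with $d\ge2$, do some $d$ of them sum to zero? It is NP-complete, as one sees by centering and rescaling an instance of equal-cardinality PARTITION (Garey and Johnson, 1979). Put
$$\Omega=\prod_{i=1}^{2d}(t_1+\lambda_it_2),\qquad\tau=\big(4d\,(1+\max_i|\lambda_i|)\big)^{-2d}.$$

**Step 1: The network.** A node of *type $i$* has order $\beta_i$ and carries the variable $t_i$.

A *monomial tree of depth $h$* has a root, representing $1$, and one further node for each monomial $t_1^it_2^j$ with $1\le i+j\le h$. If $j\ge1$, this node has type 2 and parent $t_1^it_2^{j-1}$. Otherwise it has type 1 and parent $t_1^{i-1}$. Edges have unit weight and point away from the root. The variables along the path to a node, excluding the root, multiply to its monomial.

Take actuated nodes $I_1,I_2$ of types $3,4$, a hub $O$ of type 1, and relays $R_1,R_2$ of types $3,4$. Add unit edges $I_1\to O\to R_1\to R_2$, and attach:

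- a first tree of depth $d$ at $O$, with the leaf $t_1^{d-1}t_2$ deleted;
- a second tree of depth $d$ at $I_2$;
- a third tree of depth $2d$ at $R_2$, whose leaves feed $O$ with weights equal to the corresponding coefficients of $-\Omega$.

There are $n=O(d^2)$ nodes. Let $W$ be the weighted adjacency matrix, and let $B$ consist of the coordinate vectors of $I_1$ and $I_2$. With $T$ the diagonal matrix of node variables, set
$$\Psi_K(t)=\det\big(I-T(W+BK)\big).$$
The matrix $K$ adds arbitrary edges into $I_1$ and $I_2$. The determinant is a sum over collections of disjoint cycles. Each cycle contributes minus the product of its edge weights and node variables.

**Step 2: An algebraic gap.** We claim that a yes-instance has some $K$ with $\Psi_K=1$, whereas a no-instance satisfies
$$\|\Psi_K-1\|\ge\tau/2\quad\text{for every }K.\tag{11}$$

In a yes-instance, $\Omega=\varphi\psi$ for forms of degree $d$, where $\varphi$ has no $t_1^{d-1}t_2$ term. Feed the depth-$d$ nodes of the first tree into $I_2$ with the coefficients of $\varphi$. Feed those of the second tree into $I_1$ with the coefficients of $\psi$. Every cycle then passes through $O$, so
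$$\Psi_K=1-t_1t_3t_4(\varphi\psi-\Omega)=1.$$

Now let $K$ be arbitrary. Consider cycles with at most one node of type 3 and at most one of type 4. The nodes of these two types on such a cycle form one of the sets $\{I_1\}$, $\{I_2\}$, $\{I_1,I_2\}$, $\{R_1,R_2\}$. This is because $R_2$ is entered only from $R_1$, $R_1$ only from $O$, and $O$ only from $I_1$ or the third tree. Cycles of the first kind are disjoint from those of the second.

As polynomials in $t_1,t_2$, the coefficients of $t_3$, $t_4$ and $t_3t_4$ in $\Psi_K$ are therefore
$$-X,\qquad-Z,\qquad XZ-UV+t_1\Omega.$$
Here $X$ and $Z$ sum the cycles of the first two kinds. The polynomial $U$ sums the relay-free paths from $I_1$ to $I_2$, and $V$ sums the paths back, with endpoint variables omitted. We have $\deg U\le d+1$ and $\deg V\le d$. The homogeneous parts of these degrees are $t_1\varphi$ and $\psi$, for forms $\varphi,\psi$ such that $\varphi$ has no $t_1^{d-1}t_2$ term.

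If (11) fails, then $\|\Omega-\varphi\psi\|<\tau/2+\tau^2/4<\tau$. Set $t_2=1$. On the circle of radius $1/(4d)$ about each distinct $-\lambda_i$,
$$|\Omega|\ge(4d)^{-2d}>|\Omega-\varphi\psi|.$$
By Rouché's theorem, $\varphi\psi$ has $2d$ roots, matched to the $-\lambda_i$ within distance $1/(4d)$. Thus $\varphi$ has degree exactly $d$, and its roots sum to zero. The $d$ matching integers have a sum of modulus at most $1/4$, so they also sum to zero. This proves (11).

**Step 3: From the gap to stabilization.** Let $A=-I+MW$ for a positive integer $M$.

This plant is stabilizable. Suppose $\xi^\top[P,zB]=0$ at some $z\in\overline{\mathbb D}$. If $z=0$, then $\xi=0$. Otherwise $\xi_{I_1}=0$, and column $I_1$ gives $\xi_O=0$. By (1), column $j$ expresses $\xi_j$ as a linear combination of the values at the out-neighbors of $j$. The graph is acyclic once $O$ is removed, so $\xi=0$.

In a yes-instance, the gain $MK$ gives $\chi=\prod_j(s^{\alpha_j}+z)$. By (1), $\mu=0$.

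Now suppose some controller $(F,G,H,K)$ of order at most $r$ is stabilizing. Its characteristic function is a polynomial in $s,s^{\beta_1},\dots,s^{\beta_4}$. The total degree is at most $n+r$, and the degree in each $s^{\beta_i}$ is at most $n$. By the Diophantine condition, distinct monomials have exponents separated by at least $n^{-C}$. Lemma B.1 at $z=0$, with $\nu=(n+r+1)(n+1)^4$, gives
$$2^{n+r}\|\chi\|\le2^{(r+1)n^{C_0}}\tag{12}$$
for an integer $C_0$ depending only on $\beta$.

Change to the variables $z$ and $b_i=s^{\beta_i}+z$. This multiplies the coefficient norm by at most $2^{n+r}$. Let $n_i$ be the number of nodes of type $i$. Factoring the $b_i$ out of the first $n$ rows of (2) gives
$$\chi=\sum_ef_e(z)\,z^{|e|}\prod_ib_i^{\,n_i-e_i},$$
where the polynomials $f_e$ are defined by
$$\sum_ef_e(z)\,t^e=\det\begin{bmatrix}I-T(MW+BK)&-TBH\\-zG&I-zF\end{bmatrix}.$$
At $z=0$, the last determinant equals $\Psi_{K/M}(Mt)$. By (12),
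$$M\,\|\Psi_{K/M}-1\|\le\sum_e|f_e(0)|\le2^{(r+1)n^{C_0}}.$$
For $M=4\tau^{-1}2^{(r+1)n^{C_0}}$, this contradicts (11). With this choice, every no-instance has $\mu>r$.

If the original instance has length $\ell_0$, the plant has length $\ell\le(r+1)\operatorname{poly}(\ell_0)$. Take $r$ to be a sufficiently large fixed power of $\ell_0$. Then $r\ge\ell^{1-\varepsilon}$, and the reduction runs in polynomial time. ∎
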